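# Maxmin Control with Unbounded Payoffs: A Short Proof via Strict Supersolutions

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the theorem of Jaśkiewicz and Nowak on discounted maxmin control in Borel spaces. The theorem says that the maxmin value solves the optimality equation and that the controller has an optimal stationary strategy. It assumes weakly continuous transitions, semi-continuous payoffs and action sets, compact action sets for the controller, and a continuous majorant of the payoff whose expectation is continuous and grows slowly enough. The payoff may equal $-\infty$. The original proof solves a sequence of truncated games. We replace these games by one explicit sequence of strict supersolutions, and use no fixed point theorem and no earlier result on dynamic games. The same construction proves the companion theorem on simultaneous moves when, as in its original proof, the minimizer's action sets have a dense sequence of Borel selectors. An example shows that this condition cannot be omitted.

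**Keywords** Maxmin control · Zero-sum stochastic games · Unbounded payoffs · Optimality equation · Supersolutions

## 1 Introduction

The subject of this paper is discounted control against an opponent, with Borel state and action spaces and a payoff that may be unbounded in both directions. If the absolute value of the payoff is dominated by a suitable weight function, the weighted norms of Wessels [21] make the dynamic programming operator a contraction. González-Trejo et al. [8] developed minimax control on this basis; see [1, 17] for later work. A two-sided bound, however, excludes utilities such as the logarithm of consumption. Jaśkiewicz and Nowak [11, Theorem 1] showed that, under the usual continuity and compactness conditions, a bound from above is enough. The maxmin value then solves the optimality equation, and the controller has an optimal stationary strategy.

Their proof has two layers. First, for each $k$, the payoff $u$ is replaced by $\max\{u,-k\}$. The resulting equation is solved by Banach's theorem in a weighted space of semi-continuous functions, and its solution is identified with the value of the truncated game. For this identification the reader is referred to the proof of Theorem 4.2 in [8]. Second, $k$ is sent to infinity. We know of no other proof in this generality. The same scheme is used in later work on non-linear discounting [2]. Other recent approaches to dynamic programming [13, 16] impose conditions that make the solution unique, which it need not be here.

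We show that the first layer can be removed. To bound the value from above, one does not have to solve any game. It is enough to have a function $v$ that is bounded below and satisfies $T^*v<v$, where $T^*$ is the maxmin operator of the original model. Starting from a multiple of the weight function, the recursion

$$V_n=\max\{T^*V_{n-1},-n\}+\frac1n$$

produces a decreasing sequence of such *strict supersolutions*. The opponent can hold the payoff down to each $V_n$, and the controller can secure their limit. Auxiliary games, completeness, contraction estimates and the appeal to [8] all disappear. Beyond basic measure theory and topology, the proof uses only two textbook selection theorems.

The ingredients have a history. Monotone iteration from above, with a compactness argument in the limit, comes from negative dynamic programming; see Strauch [20] and Schäl [18]. Versions for one player with an upper bounding function appear in [3, Chap. 7] and, for deterministic problems, in [12]. Nowak [14] treated semi-continuous games with payoffs bounded above. Enclosing a value between sub- and supersolutions is the idea of Perron's method, which Sîrbu [19] applied to differential games. Our argument for the controller's side is the one in [11]. What we add is the above recursion and its use in place of the truncated games.

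Section 2 states the selection theorems, and Sect. 3 contains the complete proof of Theorem 1 of [11]. Section 4 applies the same recursion to simultaneous moves, under the selection condition used for that case in [11].

## 2 Preliminaries

Put $\underline R=[-\infty,\infty)$. A Borel space is a non-empty Borel subset of a Polish space. The set $P(Y)$ of probability measures on a Borel space $Y$ carries the weak topology. Recall that a lower semi-continuous function $\phi:Y\to[0,\infty]$ is the increasing limit of the bounded Lipschitz functions

$$\phi_k(y)=\min\Big\{k,\ \inf_{y'\in Y}\big[\phi(y')+k\,\mathrm{dist}(y,y')\big]\Big\}. \tag{1}$$

Let $Y,Z$ be Borel spaces, and let $G\subset Y\times Z$ be a Borel set with non-empty sections $G(y)$. The mapping $y\mapsto G(y)$ is *upper semi-continuous* if $\{y:G(y)\subset O\}$ is open for every open $O\subset Z$. It is *lower semi-continuous* if, whenever $y_k\to y$ and $z\in G(y)$, there are $z_k\in G(y_k)$ with $z_k\to z$. We use the following classical facts.

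**(S1)** *If $y\mapsto G(y)$ is compact-valued and upper semi-continuous, and $\phi:G\to\underline R$ is upper semi-continuous, then $y\mapsto\max_{z\in G(y)}\phi(y,z)$ is upper semi-continuous. The maximum is attained at $z=f(y)$ for some Borel mapping $f$.*

**(S2)** *For every $\mu\in P(Y)$, there is a Borel mapping $g:Y\to Z$ with $g(y)\in G(y)$ for $\mu$-almost all $y$.*

For (S1), see [18], or embed $Z$ in the Hilbert cube and apply [4, Proposition 7.33]. Statement (S2) is the Jankov–von Neumann theorem; see [4, Proposition 7.49 and Lemma 7.27].

## 3 Discounted Maxmin Control Problems

We recall the model of [11], where it is described by conditions (A1)–(A7).

- The state space $X$ and the action spaces $A$ and $B$ are Borel spaces.
- The controller's admissible actions form the non-empty sections $A(x)$, $x\in X$, of a Borel set $K_A\subset X\times A$.
- The opponent's admissible actions form the non-empty sections $B(x,a)$, $(x,a)\in K_A$, of a Borel set $K\subset K_A\times B$.
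- The payoff $u:K\to\underline R$ is Borel, $q$ is a Borel stochastic kernel from $K$ to $X$, and $\beta\in(0,1)$ is the discount factor.

At time $t=0,1,\dots$, the controller sees the history $h_t=(x_0,a_0,b_0,\dots,x_t)$ and chooses $a_t\in A(x_t)$. The opponent sees $(h_t,a_t)$ and chooses $b_t\in B(x_t,a_t)$. With $z_t=(x_t,a_t,b_t)$, the next state has law $q(\cdot|z_t)$.

A *strategy* is a sequence of Borel stochastic kernels making these choices. The strategy sets of the controller and the opponent are $\Pi$ and $\Gamma^*$. We take $\Gamma^*$ to be non-empty, as it must be for the problem to make sense; in [11] this is ensured by the standing condition (C3). Let $F$ be the set of Borel mappings $f$ with $f(x)\in A(x)$ for all $x$. Its elements are regarded as stationary strategies.

Write $Qv(z)=\int_Xv(y)\,q(dy|z)$. The following assumptions of [11] are in force throughout.

**(C1)** The mapping $x\mapsto A(x)$ is compact-valued and upper semi-continuous.

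**(C2)** The mapping $(x,a)\mapsto B(x,a)$ is lower semi-continuous.

**(W)** The function $u$ is upper semi-continuous, and $Qv$ is continuous for each bounded continuous $v$.

**(M1)** There are a continuous $\omega:X\to[1,\infty)$ and $\alpha\in(0,1/\beta)$ such that $Q\omega$ is continuous and $Q\omega(x,a,b)\le\alpha\omega(x)$ on $K$.

**(M2)** For some $d>0$, we have $u(x,a,b)\le d\omega(x)$ on $K$.

Let $E=E_x^{\pi\gamma}$ be the expectation determined by $x_0=x$, $\pi\in\Pi$ and $\gamma\in\Gamma^*$. By (M1), $E\omega(x_t)\le\alpha^t\omega(x)$. Hence the positive parts of the discounted payoffs have an integrable sum, and

$$J(x,\pi,\gamma):=E\sum_{t=0}^\infty\beta^tu(z_t)=\lim_{n\to\infty}J_n\in\underline R,\qquad\text{where } J_n:=\sum_{t<n}\beta^tEu(z_t).$$

The *maxmin value* is $v_*(x)=\sup_{\pi\in\Pi}\inf_{\gamma\in\Gamma^*}J(x,\pi,\gamma)$.

Let $\underline U_\omega$ consist of the upper semi-continuous functions $v:X\to\underline R$ that are bounded above by a multiple of $\omega$. On this class define the monotone operators

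$$Lv=u+\beta Qv,\qquad Mv(x,a)=\inf_{b\in B(x,a)}Lv(x,a,b),\qquad T^*v(x)=\sup_{a\in A(x)}Mv(x,a).$$

Finally, put $w=(d+1)\omega/(1-\alpha\beta)$ and $\mathcal U=\{v\in\underline U_\omega:v\le w\}$. The constant is chosen so that

$$Lw(x,a,b)\le d\omega(x)+\alpha\beta w(x)\le w(x)-1. \tag{2}$$

We begin with two standard observations.

**Lemma 1** *If $v\in\mathcal U$, then $Lv$, $Mv$ and $T^*v$ are upper semi-continuous, and there is $f\in F$ with $T^*v(x)=Mv(x,f(x))$ for all $x$.*

*Proof* Apply (1) to $w-v$. By (W) and monotone convergence, $Q(w-v)$ is lower semi-continuous. Thus $Lv=u+\beta Qw-\beta Q(w-v)$ is upper semi-continuous. If $(x_k,a_k)\to(x,a)$ in $K_A$ and $b\in B(x,a)$, then (C2) gives $b_k\in B(x_k,a_k)$ with $b_k\to b$. Therefore

$$\limsup_k Mv(x_k,a_k)\le\limsup_k Lv(x_k,a_k,b_k)\le Lv(x,a,b).$$

Taking the infimum over $b$ shows that $Mv$ is upper semi-continuous. The rest is (S1). □

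**Lemma 2** *Fix $x\in X$, $\pi\in\Pi$, $\gamma\in\Gamma^*$ and $v\in\mathcal U$.*

(i) *If $E\,Lv(z_t)\ge Ev(x_t)$ for all $t$, then $J(x,\pi,\gamma)\ge v(x)$.*

(ii) *If $E\,Lv(z_t)\le Ev(x_t)$ for all $t$ and $v$ is bounded below, then $J(x,\pi,\gamma)\le v(x)$.*

*Proof* Put $s_t=J_t+\beta^tEv(x_t)\in\underline R$. Then $s_0=v(x)$ and $s_{t+1}=J_t+\beta^tE\,Lv(z_t)$. In case (i), the sequence is non-decreasing, so $v(x)\le s_t\le J_t+(\alpha\beta)^tw(x)$. In case (ii), it is non-increasing, so $v(x)\ge s_t\ge J_t+\beta^t\inf v$. Let $t\to\infty$. □

The main result is the following.

**Theorem 1** (Jaśkiewicz and Nowak [11]) *Under* (C1), (C2), (W), (M1) *and* (M2), *there are $V\in\underline U_\omega$ and $f^*\in F$ such that, for every $x\in X$,*

$$V(x)=T^*V(x)=\inf_{b\in B(x,f^*(x))}LV\big(x,f^*(x),b\big) \tag{3}$$

*and*

$$V(x)=\inf_{\gamma\in\Gamma^*}J(x,f^*,\gamma)=v_*(x). \tag{4}$$

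*In particular, the stationary strategy $f^*$ is optimal for the controller.*

*Proof* *Step 1: the optimality equation.* Define

$$V_0=w,\qquad V_n=\max\{T^*V_{n-1},-n\}+\frac1n,\quad n\ge1. \tag{5}$$

By (2), $V_1\le V_0$. By induction, Lemma 1 and the monotonicity of $T^*$, the functions $V_n$ belong to $\mathcal U$ and decrease. They therefore satisfy

$$V_n\ge-n\qquad\text{and}\qquad T^*V_n<V_{n+1}\le V_n\quad\text{on }X. \tag{6}$$

Their limit $V$ lies in $\mathcal U$. By (5), $T^*V_n$ also decreases to $V$, so $T^*V\le V$.

For the reverse inequality, fix $x$. The sets $\{a\in A(x):MV_n(x,a)\ge V(x)\}$ are compact and decrease with $n$. They are non-empty because $T^*V_n(x)\ge V(x)$ and the maximum is attained. A common point $a$ satisfies $LV_n(x,a,b)\ge V(x)$ for all $n$ and all $b\in B(x,a)$. Since $V_n\le w$ and $Qw$ is finite, monotone convergence gives $LV(x,a,b)\ge V(x)$. Thus $T^*V=V$, and Lemma 1 provides $f^*\in F$ satisfying (3).

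*Step 2: the controller secures $V$.* Under $f^*$ and any $\gamma$, (3) gives $LV(z_t)\ge V(x_t)$ almost surely. By Lemma 2(i),

$$V(x)\le\inf_{\gamma\in\Gamma^*}J(x,f^*,\gamma)\le v_*(x).$$

*Step 3: the opponent holds the payoff down to $V_n$.* Fix $x$, $\pi$, $n$ and some $\gamma'\in\Gamma^*$. By (6), the Borel set

$$G=\{(y,a,b)\in K:\ LV_n(y,a,b)<V_n(y)\}$$

has a non-empty section over every $(y,a)\in K_A$. Construct $\gamma\in\Gamma^*$ recursively. Once $\gamma_0,\dots,\gamma_{t-1}$ are chosen, the law of $(x_t,a_t)$ is determined. Apply (S2) to $G$ and this law to obtain a Borel mapping $g_t:K_A\to B$. Let $\gamma_t$ choose $g_t(x_t,a_t)$ when this point lies in $G(x_t,a_t)$, and let it agree with $\gamma'_t$ otherwise.

Then $z_t\in G$ almost surely for every $t$, and Lemma 2(ii) gives $J(x,\pi,\gamma)\le V_n(x)$. Since $\pi$ and $n$ were arbitrary, $v_*(x)\le V(x)$. Together with Step 2, this proves (4). □

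*Remark 1* Each of the two corrections in (5) has one purpose. The floor $-n$ makes Lemma 2(ii) applicable, and the term $1/n$ makes the sections of $G$ non-empty. As a result, Step 3 involves no accumulated errors and no separate treatment of states with value $-\infty$. The equation alone would not identify the value, since the constant $-\infty$ always solves it.

*Remark 2* Lemma 1 and the compactness argument in Step 1 prove what we need of Lemmas 3–5 in [11], and Step 2 corresponds to (8)–(9) there. The recursion (5) and Step 3 replace the entire analysis of the truncated games, including the part taken from [8]. They also give $V\le(T^*)^nw\le V_n$, so ordinary value iteration from $w$ converges pointwise to $v_*$.

## 4 Discounted Games with Simultaneous Moves

Suppose now that $B(x,a)=B(x)$. The opponent (player 2) is restricted to the set $\Gamma\subset\Gamma^*$ of strategies that do not depend on the current action of the controller (player 1). We add one assumption.

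**(D)** The mapping $x\mapsto B(x)$ is lower semi-continuous, and there are Borel mappings $g_i:X\to B$ such that $\{g_1(x),g_2(x),\dots\}$ is a dense subset of $B(x)$ for every $x$.

For a lower semi-continuous mapping, such selectors exist if its values are $\sigma$-compact [15, Lemma 2], or if they are closed and $B$ is Polish [9, Theorem 5.6]. These are conditions (P1) and (P2) of [11]. They are not repeated in the statement of Theorem 2 there, but its proof uses them. Example 1 below shows that some such condition is needed.

For $\nu\in P(A(x))$ and $\rho\in P(B(x))$, let $Lv(x,\nu,\rho)$ be the integral of $Lv(x,\cdot,\cdot)$ with respect to $\nu\otimes\rho$. Actions are identified with Dirac measures. Put

$$Tv(x)=\sup_{\nu}\inf_{\rho}Lv(x,\nu,\rho)=\sup_\nu\inf_{b\in B(x)}Lv(x,\nu,b).$$

Let $\rho_1,\rho_2,\dots$ enumerate the mappings $x\mapsto\sum_{i\le k}\lambda_i\delta_{g_i(x)}$, where $k\ge1$ and $\lambda$ is a rational probability vector.

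We use Fan's minimax theorem [7] in the following form. If $C$ is compact and convex, $\Lambda$ is convex, and a real function on $C\times\Lambda$ is affine in each variable and upper semi-continuous in the first, then $\max_C\inf_\Lambda=\inf_\Lambda\max_C$.

**Lemma 3** *Assume also* (D), *and let $v\in\mathcal U$.*

(i) *Lemma 1 remains true with $P(A(x))$ in place of $A(x)$ and $T$ in place of $T^*$.*

(ii) *The functions $m_j(x)=\max_{a\in A(x)}Lv(x,a,\rho_j(x))$ are Borel, and $\inf_jm_j=Tv$.*

*Proof* (i) Let $x_k\to x$ and $\nu_k\in P(A(x_k))$. By (C1), the sets $A(x)\cup\bigcup_{k\ge m}A(x_k)$ are compact and decrease to $A(x)$. Hence a subsequence of $(\nu_k)$ converges, and its limit is carried by each of these sets, and so by $A(x)$. This proves the known fact [10] that $x\mapsto P(A(x))$ is compact-valued and upper semi-continuous, with closed graph.

Next apply (1) to $w(x)-Lv(x,a,b)$ on $K$. The formula defines bounded Lipschitz functions on all of $X\times A\times B$, and their $\nu$-integrals are continuous in $(x,\nu,b)$. Thus $Lv(x,\nu,b)$ is upper semi-continuous. The remainder of the proof of Lemma 1 is unchanged.

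(ii) By (S1), $\max_a\sum_{i\le k}\lambda_iLv(x,a,b_i)$ is upper semi-continuous in $(x,b_1,\dots,b_k)$, where $b_i\in B(x)$ and terms of weight zero are omitted. Substituting $b_i=g_i(x)$ shows that $m_j$ is Borel. Clearly $m_j\ge Tv$.

Fix $x$ and a real number $r>Tv(x)$. Put $\phi_{ki}(a)=\max\{Lv(x,a,g_i(x)),-k\}$. The compact sets

$$N_k=\Big\{\nu\in P(A(x)):\ \int\phi_{ki}\,d\nu\ge r\ \text{ for all } i\le k\Big\}$$

decrease with $k$. By monotone convergence, a common point $\nu$ would satisfy $Lv(x,\nu,g_i(x))\ge r$ for all $i$. Density and upper semi-continuity would extend this to all $b\in B(x)$, contradicting $r>Tv(x)$.

So some $N_k$ is empty. Fan's theorem then gives a probability vector $\lambda$ with $\max_a\sum_{i\le k}\lambda_i\phi_{ki}(a)<r$. The functions $\phi_{ki}$ are bounded, so $\lambda$ can be taken rational. Hence $m_j(x)<r$ for some $j$. □

**Theorem 2** (Jaśkiewicz and Nowak [11]) *Suppose that $B(x,a)=B(x)$ and that* (D) *and the assumptions of Theorem 1 hold. Then the game on $\Pi\times\Gamma$ has a value $V\in\underline U_\omega$, player 1 has an optimal randomized stationary strategy $f^*$, and for all $x$,*

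$$V(x)=\max_\nu\inf_\rho LV(x,\nu,\rho)=\inf_\rho LV\big(x,f^*(x),\rho\big)=\inf_\rho\max_\nu LV(x,\nu,\rho). \tag{7}$$

*For each $\epsilon>0$, player 2 has an $\epsilon$-optimal strategy $\gamma^*\in\Gamma$. This means that $\sup_\pi J(x,\pi,\gamma^*)$ is less than $V(x)+\epsilon$ when $V(x)$ is finite, and less than $-1/\epsilon$ otherwise.*

*Proof* By Lemma 3(i), Step 1 of the preceding proof applies to $T$. It yields functions $V_n\in\mathcal U$, bounded below, with $TV_n<V_n$ and $V_n\downarrow V=TV$. It also yields a Borel maximizer $f^*(x)\in P(A(x))$. This gives the first two equalities in (7). The last follows from Lemma 3(ii); the maximum there is attained because $LV(x,\cdot,\rho)$ is upper semi-continuous by Fatou's lemma.

For $\gamma\in\Gamma$, the actions $a_t$ and $b_t$ are conditionally independent given $h_t$. Lemma 2(i) therefore gives $J(x,f^*,\gamma)\ge V(x)$.

Apply Lemma 3(ii) to $V_n$, and put $\sigma_n(x)=\rho_j(x)$, where $j$ is the first index with $m_j(x)<V_n(x)$. This defines a Borel stationary strategy of player 2. By Lemma 2(ii), $J(x,\pi,\sigma_n)\le V_n(x)$ for all $x$ and $\pi$. Thus $V$ is the value and $f^*$ is optimal.

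Finally, let $n(x)$ be the first $n$ with $V_n(x)<V(x)+\epsilon$, or with $V_n(x)<-1/\epsilon$ if $V(x)=-\infty$. This function is Borel, and the strategy that uses $\sigma_{n(x_0)}$ at every stage is $\epsilon$-optimal. □

*Example 1* There is a Borel set $C\subset[0,1]^2$ with non-empty sections $C(x)$ that contains no graph of a Borel function [5]. Let $X=A=A(x)=[0,1]$, and let $B$ be the Hilbert cube together with an isolated point $*$. Let $B(x)$ consist of $*$ and all convergent sequences whose limit lies in $C(x)$. This mapping has a Borel graph and the Borel selector $*$. Its values are dense in $B$, so it is lower semi-continuous. Put $x_{t+1}=a_t$, and let $u=1$ if $b=*$ and $u=0$ otherwise. The assumptions of Theorem 1 hold with $\omega\equiv1$.

Given $x$ and $\pi$, player 2 can avoid $*$ almost surely by applying (S2) to the law of $x_t$ at each stage, as in Step 3. So the lower value is $0$.

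Now fix $x$ and $\gamma\in\Gamma$, and let $\kappa(\cdot|a)$ be the law of $b_1$ when player 1 always plays $a$. This is a Borel kernel with $\kappa(B(a)|a)=1$. By [6], a Borel set whose sections all have positive measure under a Borel kernel contains the graph of a Borel mapping. If $\kappa(\{*\}|a)<1$ for every $a$, then $a\mapsto B(a)\setminus\{*\}$ would have a Borel selector. Taking limits of the selected sequences would give a Borel selector of $C$, which is impossible.

Hence some constant strategy of player 1 earns at least $\beta$ against $\gamma$. The upper value is at least $\beta$, and the game has no value. Thus (D) cannot be omitted from Theorem 2, although Theorem 1 does not require it.
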